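# Trajectory Data Does Not Suffice for Certifying Near-Optimality in Offline RL with Linear $q^\pi$-Realizability and Unknown Concentrability

Claude

*Autonomous unpublished manuscript*

## Abstract

Tkachuk, Weisz and Szepesvári (2024) showed that $\mathrm{poly}(d,H,C)/\epsilon^2$ trajectories suffice to learn an $\epsilon$-optimal policy in an $H$-horizon Markov decision process (MDP). Their result assumes that every policy has action values linear in $d$ features and that the data has concentrability $C$. We ask whether the learner can also tell that it has succeeded, by reporting an error bound that is valid whatever the coverage and small when the coverage is good.

This is possible in linear MDPs. We prove that under linear $q^\pi$-realizability it requires exponentially many trajectories. With $A$ actions one always has $C\ge A$. Certification is polynomial at $C=A$ and exponential in $H$ for every $C>A$, with a base between $(\Lambda-1)/(e\ln\Lambda)$ and $\Lambda=C-A+1$. Three features already force a superpolynomial cost. A learner that is promised coverage $\bar C$ needs $\Omega(\bar C/\epsilon^2)$ trajectories even when the true coefficient is 5. If two actions are known to be logged uniformly at random, the cost is $2^{(1+o(1))\sqrt{2H\log_2C}}$ for a wide range of $C$.

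## 1 Introduction

An offline reinforcement learning (RL) algorithm cannot try out its policy before deployment, so any assurance about that policy must come from the data or from assumptions. A standard assumption is *concentrability*: no policy visits a state-action pair more than $C$ times as often as the data does.

Tkachuk et al. (2024) proved that concentrability, linear $q^\pi$-realizability and full trajectories together allow learning with polynomially many samples. They also noted that concentrability is difficult to ensure when the data is collected. A user who does not know $C$ cannot tell from their theorem whether a given dataset is large enough.

In linear MDPs this difficulty has a remedy. The learner can compute an error bound from the data alone. The bound needs no coverage assumption to be valid, and it is automatically small under good coverage. Linearly $q^\pi$-realizable MDPs become approximately linear once certain states are skipped (Weisz et al., 2023), which suggests the following question:

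> *Can the guarantee of Tkachuk et al. (2024) be upgraded, at a polynomial cost in trajectories, to an error bound that the learner computes from its data?*

The answer is no. There are instances with two actions and $C=3$ in which every policy is optimal, yet certifying any policy takes exponentially many trajectories. We complement the lower bounds with a learner that attains their exponents asymptotically (Table 1). To our knowledge, this is the first superpolynomial statistical separation between linear and linearly $q^\pi$-realizable MDPs under trajectory data and concentrability.

| Work | Task | Data | Structure | Samples |
|---|---|---|---|---|
| Foster et al. (2022) | learn | Conc | $q^\pi$ | grows with the state space |
| Tkachuk et al. (2024, 2026), Zheng (2026) | learn | Conc, Traj | $q^\pi$ | polynomial |
| Theorem 4(b); cf. Jin et al. (2021) | certify | Conc, Traj | linear MDP | polynomial |
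| **Theorems 1, 4(a)** | certify | Conc, Traj | $q^\pi$ | between $\kappa(\Lambda)^H$ and $\Lambda^H$ |
| **Theorem 2** | certify, given a promise $\bar C$ | Conc with $C=5$, Traj | $q^\pi$ | $\Omega(\bar C/\epsilon^2)$ |
| **Theorems 3, 4(c)** | certify | Conc, Traj, uniform logging | $q^\pi$ | $2^{(1+o(1))\sqrt{2H\log_2C}}$ |

*Table 1. Conc is concentrability, Traj is trajectory data, and $q^\pi$ is linear $q^\pi$-realizability. The function $\kappa$ is defined in (2). Exponential bounds omit polynomial factors. Section 4 gives the parameter ranges.*

## 2 Related Works

**Lower bounds:** Foster et al. (2022) prove that learning from individual transitions is hard, by randomly labelling a large state space. Jia et al. (2024) show that the model obtained by aggregating indistinguishable states can have exponentially worse concentrability than the true MDP. They deduce a lower bound for evaluation from trajectories when only the target policy is required to be realizable and covered. Liu et al. (2026) give a trajectory lower bound under $q^\star$-realizability and partial coverage.

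We borrow three ideas from these works: random labels, the comparison with an aggregated model, and hiding information behind long runs of one action. Runs and resets also appear in the partially observed lower bounds of Jajoo (2026) and Luo et al. (2026). All of these results concern settings where learning or estimation is itself hard. In our setting all policies are realizable and covered, so learning is easy.

Our first construction is a form of memoryless confounding (Kallus and Zhou, 2020), although the confounder here is part of the observed state. Its three-feature version uses a read-once formula to distinguish biased coins, as in Brody and Verbin (2010).

**Upper bounds:** Tkachuk et al. (2026) improve the learning bound to $\tilde O(C^3H^7d^3/\epsilon^2)$ and treat evaluation with a known behavior policy. Zheng (2026) gives a polynomial-time learner. The accuracy guarantees of both are stated in terms of an assumed $C$.

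Data-dependent error bounds for linear models appear in Duan et al. (2020) and Jin et al. (2021). Amortila et al. (2026) give one under realizability alone, using a coverage parameter that generalizes aggregated concentrability. Our results show that no valid data-dependent bound can be controlled by the true concentrability instead. Our learner follows the test-function intervals of Jiang and Huang (2020) and Zanette and Wainwright (2022).

**Certificates:** Dann et al. (2019) introduced policy certificates for online RL. Wang (2026) studies sequential certification of policy improvement from history-dependent logs. Gaps between succeeding and verifying success are also known in nonparametric statistics (Low, 1997) and active learning (Balcan et al., 2010).

## 3 Setting

We use the MDP model of Tkachuk et al. (2024). The finite state space is split into stages $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$, the last of which is terminal. The action set is $\mathcal A=\{1,\dots,A\}$ with $A\ge2$, and rewards lie in $[0,1]$.

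Policies are memoryless. We write $q^\pi$ for the action-value function of $\pi$, $v^\pi$ for its value at $s_1$, and $v^\star=\max_\pi v^\pi$. The law of the stage-$h$ state-action pair under $\pi$ is $\nu_h^\pi$.

An *instance* $I$ consists of an MDP, a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ and a behavior policy $\pi_b$. Let $\mu_h=\nu_h^{\pi_b}$. The learner knows $\mathcal S$, $\mathcal A$ and $\phi$, and receives $n\ge1$ independent full trajectories of $\pi_b$. An instance has *uniform logging* if $A=2$ and $\pi_b$ is uniform at every state.

### 3.1 Assumptions and Problem Statement

Let $V_h$ be the space of functions $\langle\phi(\cdot,\cdot),\theta\rangle$ on $\mathcal S_h\times\mathcal A$.

**Definition 1 (Realizability).** An instance is *realizable* if the restriction of $q^\pi$ to stage $h$ lies in $V_h$ for all $\pi$ and $h$. It is a *linear MDP* if $(s,a)\mapsto\mathbb E[r_h+f(s_{h+1})\mid s,a]$ lies in $V_h$ for all $h$ and all $f:\mathcal S_{h+1}\to\mathbb R$.

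Every linear MDP is realizable. In our lower bounds, features have norm at most $1$ and the parameters of every $q^\pi$ have norm at most $\sqrt d$. Our upper bounds need no norm constraints.

**Definition 2 (Concentrability).** $C(I)$ is the least $C$ such that $\nu_h^\pi\le C\mu_h$ for all $\pi$ and $h$, or $\infty$ if there is none.

Suppose $C(I)\le C$. Consider the policy that follows $\pi_b$ before stage $h$ and then plays $a$. It shows that $\pi_b(a|s)\ge1/C$ at every state that $\pi_b$ visits. Hence $C\ge A$, and at those states

$$\frac1C\le\pi_b(a|s)\le\frac\Lambda C,\qquad\text{where }\Lambda=C-A+1.\tag{1}$$

**Definition 3 (Certificate).** Fix $\delta\in(0,1/10]$. A learner, possibly randomized, outputs a policy $\hat\pi$ and a number $\hat\epsilon$. It is *sound* on an instance if $\mathbb P(v^\star-v^{\hat\pi}>\hat\epsilon)\le\delta$. It *$\epsilon$-certifies* the instance if $\mathbb P(\hat\epsilon\le\epsilon)\ge1-\delta$.

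**Problem 1.** Is there a learner that is sound on all realizable instances and, given $\mathrm{poly}(d,H,C,1/\epsilon)$ trajectories, $\epsilon$-certifies those with $C(I)\le C$?

Soundness does not require learning anything from poorly covering data, since the learner may report $\hat\epsilon=H$. Also, learning alone does not require knowing $C(I)$. One can run the learner of Tkachuk et al. (2024) with the largest coefficient that $n$ trajectories can afford. Its output is $\epsilon$-optimal with high probability once $n\ge\mathrm{poly}(d,H,C(I),1/\epsilon)$.

## 4 Results

Our lower bounds require soundness only on linear MDPs. Throughout, $\epsilon\in(0,1/20]$ and $c=1/20000$. For $\Lambda>1$ define

$$\kappa(\Lambda)=\frac{(\Lambda-1)\,\Lambda^{1/(\Lambda-1)}}{e\ln\Lambda}.\tag{2}$$

This quantity is known as Specht's ratio. It exceeds $1$, as shown in Section 5.1.

**Theorem 1.** *Let $C>A$. Suppose a learner using $n$ trajectories is sound on all linear MDPs and $\epsilon$-certifies all realizable instances with $C(I)\le C$.*

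*(a) If $d\ge H-1$ and $\kappa(\Lambda)^{H-2}\ge4\Lambda$, then*
$$n>\frac{c\,\kappa(\Lambda)^{H-2}}{\Lambda\,\epsilon^2}.$$

*(b) If $d\ge3$, $0<\alpha<1-1/\Lambda$, and $H$ is large enough in terms of $\Lambda$ and $\alpha$, then $n>\exp(H^\alpha)/\epsilon^2$.*

A promise that $C(I)\le\bar C$ makes certification possible with $\mathrm{poly}(d,H,\bar C,1/\epsilon)$ trajectories: run the learner of Tkachuk et al. (2024) and report $\epsilon$. The next theorem shows that the promised coefficient cannot be replaced by the true one.

**Theorem 2.** *Let $A=2$, $H\ge200$, $40\le\bar C\le2^{H/6}$ and $d\ge\log_2\bar C$. Suppose a learner using $n$ trajectories is sound on all linear MDPs with $C(I)\le\bar C$ and $\epsilon$-certifies all realizable instances with $C(I)\le5$. Then $n>c\bar C/(10\epsilon^2)$.*

Knowing the behavior policy reduces the cost, but does not make it polynomial.

**Theorem 3.** *Let $d\ge2$ and $\ell=\lfloor\log_2(C/(8H^2))\rfloor$, and suppose $1\le\ell\le H/18$. Consider only instances with uniform logging. If a learner using $n$ trajectories is sound on all linear MDPs and $\epsilon$-certifies all realizable instances with $C(I)\le C$, then*
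$$n>\frac{2^{\sqrt{2H\ell}-3\ell}}{80H}.$$

For the upper bounds, let $L=d(H+3)\ln(1+6Hn)+\ln(4H/\delta)$.

**Theorem 4.** *There is a learner, not given $C$, that is sound on all realizable instances. On those with $C(I)\le C$, with probability at least $1-\delta$,*
$$\hat\epsilon\le42H^2\sqrt{CBL/n},\tag{3}$$
*where (a) $B=\Lambda^{H-1}$ in general, and (b) $B=1$ if the instance is a linear MDP.*

*(c) For each integer $\ell\ge1$, there is a learner that is sound on all realizable instances with uniform logging. On those with $C(I)\le C\le2^\ell$, it satisfies (3) with $B=2^{\sqrt{2H\ell}+\ell}$.*

To compare these bounds, set $\epsilon=1/20$, $\delta=1/10$ and $d=H$. Let $N$ be the least $n$ for which some learner is sound on all realizable instances and $\epsilon$-certifies those with $C(I)\le C$. Define $N_{\rm unif}$ in the same way for uniform logging. Theorems 1, 3 and 4 give the following.

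**Corollary 1.** *Fix $A$. If $C=A$, then $N$ is polynomial in $H$. For every fixed $C>A$,*
$$0<\ln\kappa(\Lambda)\le\liminf_{H\to\infty}\frac{\ln N}H\le\limsup_{H\to\infty}\frac{\ln N}H\le\ln\Lambda,$$
*and $\ln\kappa(\Lambda)/\ln\Lambda\to1$ as $\Lambda\to\infty$. If instead $\log C=\omega(\log H)$ and $\log C=o(H)$, then*
$$\log_2N_{\rm unif}=(1+o(1))\sqrt{2H\log_2C}.$$

Theorems 1–3 also apply to stopping rules, and to confidence intervals for $v^\star$ or for the value of a given policy (Appendix A).

### 4.1 Intuition Behind the Lower Bounds

Suppose that in the data, action 1 is often followed by an upward step of a counter. The action might *cause* the step. It might also only *predict* it, because the behavior policy reacts to a part of the state that the features omit.

In the first case, repeating action 1 drives the counter to values that the data almost never reaches. This is a linear MDP with poor coverage, and a reward could be hidden at those values. In the second case, all policies have the same state distribution, so coverage is excellent. The two cases produce the same law of features and actions.

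A bound on $C(I)$ excludes the first case by assumption. Tkachuk et al. (2024) use it to argue that the correct skipping rule survives their width test. A sound learner must exclude the first case using the data, and it cannot.

### 4.2 A Reduction to Pairs of Chains

A *chain* is a controlled Markov chain on stages $2,\dots,H$, with an initial distribution and a memoryless logging policy that is uniform at stage $H$. Its concentrability is defined as in Definition 2. All three lower bounds use the next lemma, proved in Appendix A.

**Lemma 1.** *Let $X$ be a set of size at most $d$, and let $X_\star\subseteq X$. Suppose a "visible" chain on $X$ and a "hidden" chain on $X\times\{0,1\}$ satisfy the following.*

1. *The hidden chain has concentrability at most $C$.*
2. *Under their logging policies, the two laws of $(x_h,a_h)_{h=2}^H$ are within total variation distance $\zeta$.*
3. *In the visible chain, $x_H\in X_\star$ has probability $p_0$ under the logging policy, and probability $p_1\ge p_0+1/4$ when action 1 is always played.*

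*Let $n\zeta\le1/40$ and $np_0\epsilon^2\le c$. Then there are linear MDPs $I_+,I_-$ and a finite family of realizable instances $I_\tau$ with $C(I_\tau)\le C$, such that every learner that uses $n$ trajectories and is sound on $I_+$ and $I_-$ has $\mathbb P(\hat\epsilon\le\epsilon)\le1/2$ on some $I_\tau$.*

*Every policy is optimal in every $I_\tau$. The concentrability of $I_\pm$ is at most that of the visible chain. If both chains have uniform logging, so do all these instances.*

### 4.3 Learner

Let $\mathcal F_h$ and $\mathcal G_h$ be the sup-norm balls of $V_h$ with radii $H$ and $3H$, and let $\mathcal F_{H+1}=\{0\}$. By the volume bound, each ball has a $1/n$-net of size at most $(1+6Hn)^d$. Fix such nets.

Let $\Pi_0$ contain one deterministic greedy policy for each choice of net points of $\mathcal F_1,\dots,\mathcal F_H$. In a realizable instance, one choice approximates $q^\star$ to within $1/n$. Its greedy actions lose at most $2/n$ in $q^\star$ at each stage, so

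$$\max_{\pi\in\Pi_0}v^\pi\ge v^\star-2H/n.\tag{4}$$

The learner divides the stages into blocks with endpoints $1=h_1<\dots<h_{J+1}=H+1$. For Theorem 4(a) and (b), every block has length one. Longer blocks are used only under uniform logging. Set
$$W_j=2^{h_{j+1}-h_j-1},\qquad\beta_j=5H\sqrt{W_jL/n}.$$

Fix $\pi\in\Pi_0$ and a block $j$, and write $h=h_j$ and $t=h_{j+1}$. For $g\in\mathcal G_h$, $f\in\mathcal F_h$ and $f'\in\mathcal F_t$, define two functions of a trajectory:

$$Z_j^\pi(g,f,f')=W_j\Big(\prod_{i=h}^{t-1}\mathbb 1\{a_i=\pi(s_i)\}\Big)\,g(s_h,a_h)\Big(f(s_h,a_h)-\sum_{i=h}^{t-1}r_i-f'(s_t,\pi(s_t))\Big),$$

$$Y_j^\pi(g)=\mathbb 1\{a_h=\pi(s_h)\}\,g(s_h,a_h)^2.$$

Write $\mathbb E$ for expectation under $\pi_b$ and $\mathbb E_n$ for the sample average. Suppressing $\pi$, let $\|g\|_j^2=\mathbb EY_j^\pi(g)$ and $\|g\|_{j,n}^2=\mathbb E_nY_j^\pi(g)$.

A sequence $(f_j)_{j=1}^{J+1}$ with $f_j\in\mathcal F_{h_j}$ is *consistent* for $\pi$ if

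$$|\mathbb E_nZ_j^\pi(g,f_j,f_{j+1})|\le\beta_j(\|g\|_{j,n}+3\beta_j)\quad\text{for all }j\le J\text{ and }g\in\mathcal G_{h_j}.\tag{5}$$

Let $\underline v(\pi)$ and $\overline v(\pi)$ be the minimum and maximum of $f_1(s_1,\pi(s_1))$ over consistent sequences. If there are none, set them to $0$ and $H$. The learner outputs

$$\hat\pi\in\arg\max_{\pi\in\Pi_0}\underline v(\pi),\qquad\hat\epsilon=\max_{\pi\in\Pi_0}\overline v(\pi)-\underline v(\hat\pi)+2H/n.$$

## 5 Proofs of the Theorems

### 5.1 Proofs of Theorems 1 and 2

Both proofs start from an automaton on $X$ that reads $m=H-2$ bits. It has an initial distribution for $x_2$, updates $x_{h+1}=\mathrm{step}_h(x_h,u_h)$ for $2\le h<H$, and accepts if $x_H\in X_\star$.

Fix $p\in(0,1)$. Define a joint law of a bit $u$ and an action $a$ by
$$\mathbb P(u=1)=p,\qquad\mathbb P(a=1\mid u=1)=\Lambda/C,\qquad\mathbb P(a=1\mid u=0)=1/C.$$
Given $u$, the remaining probability is split evenly among the other actions. Every action then has conditional probability at least $1/C$. By Bayes' rule,
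$$p':=\mathbb P(u=1\mid a=1)=\frac{\Lambda p}{1+(\Lambda-1)p}.$$

We build two chains, both of which log uniformly at stage $H$.

- **Hidden chain.** The state is $(x_h,u_h)$, where $u_h$ is a fresh Bernoulli$(p)$ bit. The logging policy draws $a_h$ from $\mathbb P(a\mid u_h)$. The automaton reads $u_h$, whatever action is played.
- **Visible chain.** The state is $x_h$. The logging policy draws $a_h$ from its marginal law. After action $a_h$, a fresh bit is drawn from $\mathbb P(u\mid a_h)$ and read by the automaton.

In the hidden chain, the state distribution does not depend on the policy, so the concentrability is at most $C$. Under logging, the pairs $(u_h,a_h)$ are independent with the same law in both chains, so $\zeta=0$.

Finally, $p_0$ and $p_1$ are the acceptance probabilities on independent Bernoulli$(p)$ and Bernoulli$(p')$ bits, respectively. Lemma 1 therefore gives

$$n>\frac c{p_0\epsilon^2}\qquad\text{whenever }p_1\ge p_0+\tfrac14.\tag{6}$$

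**Proof of Theorem 1(a).** Let $z=\Lambda\ln\Lambda/(\Lambda-1)$, which lies in $(1,\Lambda)$. Take $p=(z-1)/(\Lambda-1)$. Then
$$\frac{p'}p=\frac\Lambda z,\qquad\frac{1-p'}{1-p}=\frac1z,\qquad p'\ln\Lambda=z-1.$$
Consequently $\Lambda^{p'}/z=e^{z-1}/z=\kappa(\Lambda)$. This exceeds $1$ because $z>1$.

The automaton counts ones, using $m+1=H-1$ states, and accepts if the count is at least $\lfloor mp'\rfloor$. A binomial distribution has a median between the floor and the ceiling of its mean (Kaas and Buhrman, 1980). Hence $p_1\ge1/2$.

A string with $k$ ones is $\Lambda^kz^{-m}$ times as likely under $p'$ as under $p$. For accepted strings, this ratio is at least $\Lambda^{mp'-1}z^{-m}=\kappa(\Lambda)^m/\Lambda$. Thus $p_0\le\Lambda\kappa(\Lambda)^{-m}\le1/4$, and (6) applies. ∎

**Proof of Theorem 1(b).** The ratio $\rho=\ln(1-p)/\ln(1-p')$ tends to $1/\Lambda$ as $p\to0$. Fix $p$ such that $\rho<1-\alpha$. Let $k=O(\ln H)$ be the least integer with $(1-p')^k\le1/(2H)$.

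Divide the bits into $\lfloor m/k\rfloor$ groups of length $k$, ignoring any remainder. Accept if every group contains a one. Three states suffice: an earlier group has failed, the current group has no one yet, or the current group has a one.

A union bound gives $p_1\ge1/2$. By minimality of $k$,
$$(1-p)^k=(1-p')^{\rho k}\ge\Big(\frac{1-p'}{2H}\Big)^\rho.$$
Therefore
$$p_0\le\exp\big(-\lfloor m/k\rfloor(1-p)^k\big)=\exp\big(-\Omega(H^{1-\rho}/\ln H)\big).$$
For large $H$ this is at most $c\exp(-H^\alpha)$, and (6) applies. ∎

**Proof of Theorem 2.** Take $C=5$ and $p=1/3$. Then $\Lambda=4$, $p'=2/3$, and the marginal action probabilities are $2/5$ and $3/5$. Let $k=\lfloor\log_2(\bar C/5)\rfloor$, so that $3\le k\le m/6$.

The automaton is a walk on $\{0,\dots,k\}$. It moves up on a one and down on a zero, and stays put if the move would leave the set. It accepts at $k$. Its initial distribution is proportional to $2^{-x}$, which is stationary for Bernoulli$(1/3)$ bits.

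Under logging, each state of the visible chain therefore has probability at least $2^{-k-1}$ at every stage. Its concentrability is at most $(5/2)2^{k+1}\le\bar C$, so the learner is sound on $I_\pm$. Also,
$$p_0\le2^{-k}\le\min\{1/8,\ 10/\bar C\}.$$

For Bernoulli$(2/3)$ bits, the stationary distribution puts mass at least $1/2$ on $k$. Run copies of the walk from all starting points, using the same bits. If ones outnumber zeros by at least $k$, the copy started at $0$ reaches $k$ at some time. The updates are monotone, so all copies agree from that time on.

The expected excess of ones is $m/3$, and $k\le m/6$. By Hoeffding's inequality, the copies fail to merge with probability at most $e^{-m/72}\le1/8$. Comparing with a stationary copy gives $p_1\ge3/8$, and (6) applies. ∎

### 5.2 Proof of Theorem 3

Let $\sigma=2^{-\ell}$, $m=\lfloor\sqrt{2H/\ell}\rfloor-2$ and $\lambda=1/(2m)$. Then $4\le m\le H$ and $\ell m(m+3)/2\le H-2$. We can therefore partition stages $2,\dots,H-1$ into $m$ consecutive blocks with lengths
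$$k_j\ge\ell(m-j+2).$$
Let $j(h)$ be the block containing stage $h$, and regard stage $H$ as block $m+1$. The last stage of each of the first $m$ blocks is its *gate*.

Take $X=\{0,1\}$ and $X_\star=\{1\}$. The hidden bit acts as a key that a gate consumes. The hidden chain starts at $(1,0)$ and moves from $(x,u)$ at stage $h$ as follows.

- If $x=1$, $a=1$ and $h$ is not a gate, it stays at $(1,u)$.
- If $x=1$, $a=1$ and $h$ is a gate, it moves to $(u,0)$.
- Otherwise it *restarts*, drawing $x'\sim\mathrm{Bernoulli}(\sigma^{j(h+1)})$ and $u'\sim\mathrm{Bernoulli}(1-\lambda)$ independently. The restart *succeeds* if $x'=1$.

The visible chain starts at $1$ and follows the same rules for $x$, except that in the second rule it draws $x'\sim\mathrm{Bernoulli}(1-\lambda)$. Both chains log uniformly. We check the three conditions of Lemma 1.

**Coverage of the hidden chain.** At stage 2 the occupancy ratio is at most $2$. Fix $h\ge3$ and let $j=j(h)$. The logging policy restarts at stage $h-1$ with probability at least $1/2$. At stage $h$ it thus gives mass at least $\sigma^j\lambda/4$ to each state-action pair with $x=1$, and at least $\lambda/8$ to each pair with $x=0$.

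We claim that every policy has $\mathbb P(x_h=1)\le H\sigma^{j-1}$. This is trivial for $j=1$. For $j\ge2$, the event $x_h=1$ requires a successful restart into a stage of block $j-1$ or block $j$. Without one, the chain would have entered block $j-1$ with $u=0$ and kept that bit until the gate, which would have sent it to $x=0$. A successful restart into any one of these stages has probability at most $\sigma^{j-1}$, so a union bound proves the claim.

The concentrability is therefore at most
$$\max\Big\{\frac{4H}{\sigma\lambda},\ \frac8\lambda\Big\}\le8H^22^\ell\le C.$$

**Closeness of the chains.** Modify the hidden chain so that $u$ is drawn afresh from Bernoulli$(1-\lambda)$ at stage 2 and after each use of the second rule. In this modified chain, $u_h$ is always Bernoulli$(1-\lambda)$ and independent of the history of $x$ and $a$. Its $x$-process is therefore the visible chain.

Couple the hidden and modified chains using the same actions and restart draws. A restart makes their states equal. Their $x$-processes can thus first differ only at the gate of a block that contains no restart.

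Let $E_j$ be the event that the visible chain has $x=1$ at the start of block $j$ and plays action 1 throughout that block. The coupling gives $\zeta\le\sum_{j\le m}\mathbb P(E_j)$.

Let $y_j$ be the probability that the visible chain has $x=1$ at the start of block $j$. Then $y_1=1$ and $\mathbb P(E_j)=y_j2^{-k_j}$. To have $x=1$ at the start of block $j+1$, either $E_j$ occurs, or the last restart in block $j$ succeeds and all remaining actions in the block equal 1. Hence
$$y_{j+1}\le y_j2^{-k_j}+\sigma^j\sum_{i\ge0}2^{-i}\le y_j\sigma/2+2\sigma^j.$$
Induction gives $y_j\le4\sigma^{j-1}$. It follows that $\mathbb P(E_j)\le4\sigma^{m+1}$, and so $\zeta\le2m\sigma^m$.

**Reaching the target.** We have $p_0=y_{m+1}\le4\sigma^m\le1/4$. In the visible chain, always playing action 1 passes all gates with probability $(1-\lambda)^m\ge1/2$. Thus $p_1\ge1/2$.

**Combining the bounds.** If $n\le\sigma^{-m}/(80H)$, then $n\zeta\le1/40$ and $np_0\epsilon^2\le1/(8000H)\le c$. Lemma 1 then contradicts the assumptions on the learner. Since $\ell m\ge\sqrt{2H\ell}-3\ell$, the theorem follows. ∎

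### 5.3 Proof of Theorem 4

We use a concentration lemma that needs no coverage assumption. It is proved in Appendix B.

**Lemma 2.** *With probability at least $1-\delta$, for all $\pi\in\Pi_0$, $j\le J$, $g\in\mathcal G_{h_j}$, $f\in\mathcal F_{h_j}$ and $f'\in\mathcal F_{h_{j+1}}$,*
$$|(\mathbb E_n-\mathbb E)Z_j^\pi(g,f,f')|\le\beta_j(\|g\|_j+\beta_j),\qquad\|g\|_j-2\beta_j\le\|g\|_{j,n}\le\|g\|_j+\beta_j.$$

Work on this event and fix $\pi\in\Pi_0$. For block $j$, with $h=h_j$ and $t=h_{j+1}$, define
$$T_jf'(s,a)=\mathbb E_\pi\Big[\sum_{i=h}^{t-1}r_i+f'(s_t,\pi(s_t))\ \Big|\ s_h=s,\ a_h=a\Big].$$
Let $\langle\cdot,\cdot\rangle_j$ be the bilinear form associated with $\|\cdot\|_j$. Then
$$\mathbb EZ_j^\pi(g,f,f')=\langle g,\ f-T_jf'\rangle_j.$$
For a block of length one, this is immediate. For a longer block, $W_j$ times the indicators after stage $h$ is the importance weight of $\pi$ under uniform logging.

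**Soundness.** For the sequence given by $q^\pi$, all these expectations vanish. By Lemma 2 this sequence satisfies (5). Hence $v^\pi\in[\underline v(\pi),\overline v(\pi)]$ for every $\pi\in\Pi_0$. Together with (4), this gives $v^\star-v^{\hat\pi}\le\hat\epsilon$.

**Width of the intervals.** By the choice of $\hat\pi$,
$$\hat\epsilon\le\max_{\pi\in\Pi_0}\big(\overline v(\pi)-\underline v(\pi)\big)+2H/n.$$
To prove (3), it thus suffices to show that every consistent sequence satisfies

$$|f_1(s_1,\pi(s_1))-v^\pi|\le20H^2\sqrt{CBL/n}.\tag{7}$$

For a consistent sequence, (5) and Lemma 2 give

$$|\langle g,\ f_j-T_jf_{j+1}\rangle_j|\le2\beta_j\|g\|_j+5\beta_j^2\qquad\text{for all }g\in\mathcal G_{h_j}.\tag{8}$$

We will use that, for nonnegative numbers, $x^2\le(y+2\beta)x+5\beta^2$ implies $x\le y+4\beta$.

**Parts (a) and (c).** Let $e_j=f_j-q^\pi\in\mathcal G_{h_j}$, with $e_{J+1}=0$. Let
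$$D_j(s,a)=\mathbb E_\pi[e_{j+1}(s_t,\pi(s_t))\mid s_h=s,\ a_h=a].$$
Then $f_j-T_jf_{j+1}=e_j-D_j$. Taking $g=e_j$ in (8) and applying the Cauchy–Schwarz inequality gives
$$\|e_j\|_j\le\|D_j\|_j+4\beta_j.$$

We have $D_J=0$. For $j<J$, let $\pi'$ follow $\pi_b$ before stage $h$ and $\pi$ from stage $h$ on. Jensen's inequality and (1) give the first inequality in
$$\|D_j\|_j^2\le\frac\Lambda C\,\mathbb E_{\nu_t^{\pi'}}[e_{j+1}^2]\le\Lambda\|e_{j+1}\|_{j+1}^2.$$
The second holds because $\nu_t^{\pi'}\le C\mu_t$ and $\nu_t^{\pi'}$ is supported on pairs $(s,\pi(s))$.

Unrolling the recursion and using $\pi_b(\pi(s_1)|s_1)\ge1/C$, we obtain
$$|e_1(s_1,\pi(s_1))|\le\sqrt C\,\|e_1\|_1\le4\sqrt C\sum_{j=1}^J\Lambda^{(j-1)/2}\beta_j.$$
This proves (7) for any $B\ge\max_j\Lambda^{j-1}W_j$. Blocks of length one give part (a).

For part (c), let $m=\lceil\sqrt{2H/\ell}\rceil$. Use block lengths $\ell m,\ell(m-1),\dots,\ell$, truncated when their sum reaches $H$. This is possible because $\ell m(m+1)/2\ge H$. Since $\Lambda\le2^\ell$,
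$$\Lambda^{j-1}W_j\le2^{\ell(j-1)+\ell(m-j+1)}=2^{\ell m}\le2^{\sqrt{2H\ell}+\ell}.$$

**Part (b).** In a linear MDP, $g_h=f_h-T_hf_{h+1}$ lies in $V_h$ and has sup norm at most $2H+1\le3H$. Taking $g=g_h$ in (8) gives $\|g_h\|_h\le4\beta_h$. Telescoping along a trajectory of $\pi$ yields
$$|f_1(s_1,\pi(s_1))-v^\pi|=\Big|\sum_{h=1}^H\mathbb E_{\nu_h^\pi}g_h\Big|\le\sqrt C\sum_{h=1}^H\|g_h\|_h.$$
This proves (7) with $B=1$. ∎

## 6 Limitations and Conclusions

Under linear $q^\pi$-realizability, well-covering trajectories suffice to find a near-optimal policy, but establishing that the policy is near-optimal can take exponentially more of them. The guarantee of Tkachuk et al. (2024) therefore cannot be turned into a data-dependent certificate at polynomial cost. In linear MDPs it can.

Several questions remain. For fixed $C>A$, we have not determined the exact base between $\kappa(\Lambda)$ and $\Lambda$. Theorem 3 requires $C\ge16H^2$, so it leaves open whether uniform logging permits polynomial certification at constant $C$. Our learner is not computationally efficient, and it uses the features of all states.

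Our well-covered instances also have large state spaces and more features than their value functions need. Both are allowed by the assumptions of Tkachuk et al. (2024). Prior knowledge that rules out redundant features might make certification easier.

## Appendix A: Proof of Lemma 1

By padding the features with zeros, we may assume $|X|=d$.

**States and features.** Let $K=20Hn^2$ and $\mathcal L=\{0,1\}\times\{1,\dots,K\}$. For $2\le h\le H$, let $\mathcal S_h=X\times\mathcal L$. We call the second coordinate of a state its *label*. The features are probability vectors on $X$ and ignore labels:

- At $s_1$, the feature is the initial distribution of the visible chain.
- At stages $2,\dots,H-1$, the feature of $((x,i),a)$ is the visible chain's next-state distribution from $(x,a)$.
- At stage $H$, it is the point mass at $x$.

In all instances, the behavior policy is uniform at $s_1$, and the action there has no effect. Rewards are zero before stage $H$ and Bernoulli at stage $H$.

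**The linear instances.** In $I_0$, $I_+$ and $I_-$, the coordinate $x$ and the logged actions follow the visible chain. Labels are drawn uniformly and independently. Let $\Delta=10\epsilon\le1/2$. The final reward has mean $1/2$ in $I_0$, and mean $1/2\pm\Delta\mathbb 1\{x_H\in X_\star\}$ in $I_\pm$.

For $h<H$, the expectation of $f(s_{h+1})$ is the inner product of the feature with the vector of label averages of $f$. At stage $H$, every function of $x$ is linear in the feature. These instances are therefore linear MDPs, and their action values have parameters in $[0,1]^d$.

**The well-covered instances.** Let $\tau=(\tau_2,\dots,\tau_H)$ be permutations of $\mathcal L$. In $I_\tau$, the state $(x,\tau_h(u,k))$ represents the hidden state $(x,u)$. Transitions and logging follow the hidden chain, and $k$ is drawn uniformly and afresh at each stage. The final reward has mean $1/2$ everywhere.

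Every policy has $q^\pi\equiv1/2=\langle\phi,\frac12\mathbf 1\rangle$ at stages $1,\dots,H$. Hence $I_\tau$ is realizable and all policies are optimal.

Averaging a policy of $I_\tau$ over $k$ gives a policy of the hidden chain with the same law of $(x_h,u_h)$. Changing that policy to play $a$ at stage $h$ shows that its probability of $(x,u)$ is at most $C$ times the logging probability of $((x,u),a)$. Under every policy, $k$ is uniform and independent of $(x,u)$. Hence $C(I_\tau)\le C$, as the ratio at stage 1 is $A\le C$. The same argument bounds $C(I_\pm)$ by the concentrability of the visible chain.

**Indistinguishability.** Let $P_0,P_+,P_-$ be the laws of the dataset in $I_0,I_+,I_-$. Let $Q$ be its law in $I_\tau$, averaged over independent uniform permutations. Let $Q'$ be obtained from $Q$ by replacing all labels with independent uniform ones.

Condition on the hidden states, actions and rewards of all $n$ trajectories. With probability at least $1-Hn^2/(2K)=39/40$, the $n$ values of $k$ are distinct at every stage. Given this event, the labels under $Q$ are independent across stages and uniform over $n$-tuples of distinct labels. Under $Q'$, the labels are also distinct at every stage with probability at least $39/40$, and then have the same conditional law. Thus $\mathrm{TV}(Q,Q')\le1/40$.

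Condition 2 gives $\mathrm{TV}(Q',P_0)\le n\zeta\le1/40$. The laws $P_0$ and $P_\pm$ differ only in rewards at $X_\star$. Bounding the Bernoulli relative entropy by the $\chi^2$-divergence gives
$$\mathrm{KL}(P_\pm\|P_0)\le4np_0\Delta^2\le1/50.$$
By Pinsker's inequality, $\mathrm{TV}(P_\pm,P_0)\le1/10$. In total, $\mathrm{TV}(Q,P_\pm)\le3/20$.

**Conclusion.** Let $p(\pi)$ be the probability that $\pi$ ends in $X_\star$ in $I_0$. Its value in $I_\pm$ is $1/2\pm\Delta p(\pi)$. For every policy, the suboptimalities in $I_+$ and $I_-$ therefore sum to
$$\Delta\big(\max_\pi p(\pi)-\min_\pi p(\pi)\big)\ge\Delta(p_1-p_0)>2\epsilon.$$

Let $\mathcal E_\pm$ be the event that $\hat\epsilon\le\epsilon$ and $\hat\pi$ is more than $\epsilon$-suboptimal in $I_\pm$. Then $\{\hat\epsilon\le\epsilon\}\subseteq\mathcal E_+\cup\mathcal E_-$. Soundness gives $P_\pm(\mathcal E_\pm)\le1/10$, so
$$Q(\hat\epsilon\le\epsilon)\le2\Big(\frac1{10}+\frac3{20}\Big)=\frac12.$$
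Since $Q$ is an average over $\tau$, the same bound holds on some $I_\tau$. ∎

**Intervals and stopping rules.** Both $v^\star$ and the value of always playing action 1 are at least $1/2+2.5\epsilon$ in $I_+$, and at most $1/2$ in $I_-$. An interval of length at most $\epsilon$ for either quantity must miss it in one of the two instances. The last step of the proof then applies unchanged.

A learner that draws trajectories until it declares its policy $\epsilon$-optimal can be cut off after $n$ trajectories. Let it report $\epsilon$ if it has stopped and $H$ otherwise. If it makes a false declaration with probability at most $\delta$ on $I_\pm$, the resulting learner is sound there. On some $I_\tau$, it therefore continues past $n$ trajectories with probability at least $1/2$.

## Appendix B: Proof of Lemma 2

Fix $\pi$ and $j$. Write $W=W_j$ and $\gamma=H\sqrt{WL/n}$, so that $\beta_j=5\gamma$. Let $U$ be either $Z_j^\pi(g,f,f')$ or $Y_j^\pi(g)$.

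The residual in $Z_j^\pi$ is at most $3H$ in absolute value. Given $(s_h,a_h)$, the weight $W\prod_i\mathbb 1\{a_i=\pi(s_i)\}$ has second moment $W\mathbb 1\{a_h=\pi(s_h)\}$. For both choices of $U$, we thus have
$$|U|\le9H^2W,\qquad\mathbb EU^2\le9H^2W\|g\|_j^2.$$

By Bernstein's inequality, with probability at least $1-2e^{-L}$,
$$|(\mathbb E_n-\mathbb E)U|\le\sqrt{\frac{2L\,\mathbb EU^2}n}+\frac{4L\cdot9H^2W}{3n}\le\sqrt{18}\,\gamma\|g\|_j+12\gamma^2.$$
There are at most $H(1+6Hn)^{d(H+3)}$ choices of $\pi$, $j$ and net points $g,f,f'$. By the definition of $L$, the inequality holds for all of them and for both choices of $U$ with probability at least $1-\delta$.

Now replace arbitrary $g,f,f'$ by their nearest net points. This changes $U$ by at most $9HW/n$ and $\|g\|_j$ by at most $1/n$. Since $L\ge11$, the added error satisfies $18HW/n+\sqrt{18}\,\gamma/n\le4\gamma^2$. Hence, uniformly,
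$$|(\mathbb E_n-\mathbb E)U|\le\sqrt{18}\,\gamma\|g\|_j+16\gamma^2\le\beta_j(\|g\|_j+\beta_j).$$

For $U=Z_j^\pi$, this is the first claim. For $U=Y_j^\pi$, it gives $\|g\|_{j,n}^2\le(\|g\|_j+\beta_j)^2$. When $\|g\|_j\ge2\beta_j$, it also gives
$$\|g\|_{j,n}^2\ge\|g\|_j^2-\beta_j\|g\|_j-\beta_j^2\ge(\|g\|_j-2\beta_j)^2.$$
When $\|g\|_j<2\beta_j$, the lower bound on $\|g\|_{j,n}$ is trivial. This proves the second claim. ∎
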